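# Computing Distances between Probabilistic Automata by Monitoring Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-bisimulation distance $d$ of a finite probabilistic automaton depends on one flow network for each pair of equally labelled transitions. With $K$ such pairs and supports of size $k$, these networks can have $\Theta(Kk^2)$ arcs in all. We show that for every fixed $\delta>0$ there is a $\gamma>0$ such that a randomised algorithm computes all distances within $\delta$ in time $O((n^2+Kk^{2-\gamma})\log m)$. Here $n$ is the number of states and $m$ the size of the automaton. On Markov chains this is truly subquartic in $n$, although $d$ is not discounted. The main tool approximately monitors a bipartite matching under edge deletions, in total time polynomially smaller than the adjacency matrix.

We also obtain an explicit exponent for automata with many transitions. Finally, when each transition has a polynomially bounded common denominator, we compute $d$ exactly in deterministic time $O(m^{2+\alpha})$ for any fixed $\alpha>0$. On such Markov chains, the exponent 9 of Tracol, Desharnais and Zhioua drops to any number above 4.

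## 1 Introduction

The probabilities in a model of a concurrent system are usually estimates, and bisimilarity does not survive the smallest change in them. It is therefore more informative to ask how far apart two states are. One answer is the least $\epsilon$ for which they are $\epsilon$-bisimilar. This distance $d$ was introduced for deterministic processes by Desharnais, Laviolette and Tracol [10], and extended to Probabilistic Automata (PAs) by Tracol, Desharnais and Zhioua [16]. It does not discount the future, and it does not add up errors along paths.

The central algorithmic result of [16] is that $d$ can be computed in time $O(n^9|Act|\,l^2)$, where $l$ bounds the number of equally labelled transitions out of a state. For an additive error $\delta$, the bound given there is $O(n^5|Act|\,l^2/\delta)$. Both algorithms refine a relation on states and repeatedly solve a flow problem for each pair of transitions. Better flow algorithms reduce the cost, but they meet a natural limit: writing each network down once can already take time of order $n^4|Act|\,l^2$.

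Our main result, Theorem 2, passes this limit for every fixed accuracy. The time spent on a pair of distributions with supports of size at most $k$, over the *whole* refinement, is $O(k^{2-\gamma}\log m)$. The algorithm is randomised, works for arbitrary probabilities, and uses no fast matrix multiplication. The difficulty is that a network may lose $k^2$ arcs one at a time, and we cannot afford even to be told of most of these deletions.

The saving $\gamma$ is very small and depends on $\delta$. With fast matrix multiplication we obtain an explicit one for automata with many transitions. If there are at least $n^{2.44}$ pairs of transitions, the time per pair is $O(\delta^{-3}n^{1.73}\log m)$, for any $\delta\geq1/n$ (Theorem 3).

For exact computation we nearly reach the limit, deterministically, provided each transition has a polynomially bounded common denominator (Theorem 4). An example shows that a truly subquartic exact algorithm would also give a truly subquartic algorithm for detecting 4-cliques. Section 4.4 discusses earlier algorithms and the ideas we take from them.

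## 2 Probabilistic Automata and Monitors

A finite PA consists of a set $S$ of $n$ states, a set $Act$ of actions, and a nonempty finite set of transitions $s\xrightarrow{a}\mu$, where $\mu$ is a sub-distribution on $S$. A *Markov chain* is a PA with $|Act|=l=1$. We write $|\mu|$ for the size of the support of $\mu$, or $1$ if the support is empty.

A *check* is an ordered pair of transitions with the same label. We denote it by its two sub-distributions $(\mu,\nu)$. Let $K$ be the number of checks, and put
$$k=\max|\mu|,\qquad m=n+\sum_{s\xrightarrow{a}\mu}|\mu|,\qquad W=\sum_{\text{checks}}|\mu||\nu|.$$
Thus $K\le n^2|Act|\,l^2$ and $W\le\min(m^2,Kk^2)$. Arithmetic on probabilities has unit cost. So does sampling from a distribution, after the usual linear preprocessing.

### 2.1 The distance and flow networks

For $R\subseteq S\times S$, the *deficiency* of a check is
$$\mathrm{def}_R(\mu,\nu)=\max_{E\subseteq S}\bigl(\mu(E)-\nu(R(E))\bigr).$$
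It can only increase when $R$ shrinks.

**Definition 1 ([16]).** A symmetric relation $R$ is an *$\epsilon$-bisimulation* if, whenever $sRt$ and $s\xrightarrow{a}\mu$, some $t\xrightarrow{a}\nu$ has $\mathrm{def}_R(\mu,\nu)\le\epsilon$. The largest one is written $\sim_\epsilon$. The distance $d(s,t)$ is the infimum of the $\epsilon\in[0,1)$ with $s\sim_\epsilon t$, or $1$ if there is none.

There are finitely many deficiencies. Hence an infimum below $1$ is attained, and it is either $0$ or a deficiency.

The network $\mathcal N(\mu,\nu,R)$ has supplies $\mu$ on the left, demands $\nu$ on the right, and an arc of capacity $1$ for each pair of $R$ between the two supports. By the max-flow min-cut theorem, its maximum flow is
$$\mathrm{flow}_R(\mu,\nu)=\min_{E\subseteq\operatorname{supp}\mu}\bigl(\mu(S\setminus E)+\nu(R(E))\bigr)=\mu(S)-\mathrm{def}_R(\mu,\nu).\tag{1}$$

**Remark 1.** Round all probabilities down to multiples of $1/Q$. Then $\mu(E)$ and $\nu(R(E))$ each decrease by at most $k/Q$. So every deficiency, and therefore every distance, changes by at most $k/Q$.

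### 2.2 Refinement with monitors

We refine three kinds of *items* together:

- unordered pairs $\{s,t\}$ of states, with $s=t$ allowed;
- *challenges* $(s\xrightarrow{a}\mu,\,t)$, where $t$ enables $a$;
- checks.

The challenges of $\{s,t\}$ are those formed from a transition of one of the two states and the other state. The checks of a challenge $(s\xrightarrow{a}\mu,t)$ are those formed from this transition and a transition $t\xrightarrow{a}\nu$. A pair is *compatible* if its states enable the same actions. The items, the links between them and the compatible pairs can be listed in time $O(n^2+K+m\log m)$.

**Definition 2.** Let $Z$ be a set of items, and $R$ the symmetric relation given by its pairs. We call $Z$ *$\epsilon$-closed* if:

1. every pair in $Z$ is compatible and has all its challenges in $Z$;
2. every challenge in $Z$ has one of its checks in $Z$;
3. every check in $Z$ has $\mathrm{def}_R\le\epsilon$.

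Unions of $\epsilon$-closed sets are $\epsilon$-closed, so there is a largest one, $Z_\epsilon$. It grows with $\epsilon$, and its pairs are exactly those of $\sim_\epsilon$.

**Definition 3.** An *$(\epsilon,\delta)$-monitor* for a check follows a shrinking relation $R$ and may at some point raise an alarm. It is *correct* on a run if it raises no alarm while $\mathrm{def}_R\le\epsilon$, and has raised it as soon as $\mathrm{def}_R>\epsilon+\delta$. It has *error at most $p$* if, for each decreasing sequence of relations fixed in advance, it is correct with probability at least $1-p$.

We store the round in which each pair was deleted. A monitor can thus test membership in the present relation, or in any past one, in constant time. It may also *watch* a pair, and is then notified when that pair is deleted. A watch and its notification cost constant time. After its initialisation, a monitor runs only when notified.

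> **Algorithm $\mathcal E$: elimination**
>
> **Input:** a PA, and an $(\epsilon,\delta)$-monitor for each check.
>
> **Output:** a set $Z$ of items.
>
> **Method:** Let $Z$ contain all items except the incompatible pairs. Repeat the following round until it deletes no pair.
>
> 1. Run the notified monitors on the current relation (all monitors in the first round).
> 2. Delete the checks whose alarm has been raised, then the challenges with no check left, then the pairs that have lost a challenge.

There are at most $n^2+1$ rounds. With a counter for each challenge, step 2 takes total time $O(n^2+K)$.

**Lemma 1.** If all monitors are correct, then $Z_\epsilon\subseteq Z\subseteq Z_{\epsilon+\delta}$. If they use independent coins and have error at most $p$, they are all correct with probability at least $1-Kp$.

**Proof.** While the current set contains $Z_\epsilon$, no rule deletes an item of $Z_\epsilon$. The final set is $(\epsilon+\delta)$-closed. This proves the inclusions.

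For the second claim, fix one monitor and the coins of all the others. Consider the run in which its alarm is ignored. The sequence of relations in that run does not depend on its coins, so it is correct on that run with probability at least $1-p$. The true run is identical up to and including its alarm, if there is one. Nothing is required of it after the alarm. A union bound concludes. $\Box$

Run $\mathcal E$ for each of the values $\epsilon=0,\delta,2\delta,\dots$ below $1$. Let $\tilde d(s,t)$ be the least one at which $\{s,t\}$ survives, or $1$ if there is none. If all monitors are correct, Lemma 1 gives
$$|\tilde d(s,t)-d(s,t)|\le\delta\quad\text{for all }s,t.\tag{2}$$

## 3 Monitoring a Matching in Sublinear Time

In this section $G$ is a bipartite graph on $V=V_1\cup V_2$, with $|V_1|=|V_2|=N$. It loses edges according to a sequence fixed in advance, so it takes at most $N^2+1$ values. We access it by tests and watches, as above.

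**Theorem 1.** For each fixed $\zeta\in(0,1)$ there are a $\gamma>0$, with $\log(1/\gamma)=O(\zeta^{-6})$, and a randomised algorithm of total running time $O(N^{2-\gamma})$ such that, with probability at least $9/10$:

1. it raises no alarm while $G$ has a perfect matching;
2. until it raises the alarm, $G$ has a matching of size at least $(1-\zeta)N$.

Bounded $N$ is handled by brute force, so we assume that $N$ is large. The notation $\tilde O$ hides powers of $\log N$. All constants, including these powers, may depend on the accuracy parameters.

Every random sample uses fresh coins. By Hoeffding's inequality, $O(\log N)$ random vertices estimate the means of polynomially many bounded functions, fixed before the sample is drawn, within any fixed error. Each estimate below fails with probability at most $N^{-c}$, for a constant $c$ as large as we wish. There are polynomially many estimates, so we argue on the event that all are accurate.

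We use one known result. Write $\mathrm{mm}(F)$ for the maximum size of a matching of $F$.

**Proposition 1 (Bhattacharya, Kiss and Saranurak [6, Lemma 4.3], building on [2]).** Fix $\rho>0$. Given adjacency-list access to a graph $F$ on $2N$ vertices with degrees at most $\Delta$, one can construct in time $\tilde O(\Delta)$ an oracle for a fixed matching $M$. With high probability, $|M|\ge\mathrm{mm}(F)/2-\rho N$, and the oracle returns the edge of $M$ at any given vertex, if there is one, in worst-case time $\tilde O(\Delta)$.

### 3.1 Supplying fractional matchings

A *fractional matching* $x$ gives nonnegative weights to edges so that the *load* of each vertex, its total incident weight, is at most $1$. Its size $|x|$ is its total weight. We will never write such matchings down.

**Definition 4.** A *piece* of accuracy $\xi$ is a fractional matching $x$ of the graph at the moment of its creation, together with a *row oracle*. For each vertex $u$, the oracle returns a fixed list of weighted edges at $u$. At creation and at all later moments, the weight of the surviving listed edges is within $\xi$ of the $x$-weight of the surviving edges at $u$.

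The weights $x$ never change. The *loss* of the piece is the $x$-weight of the edges deleted since its creation.

The next lemma supplies pieces inside a vertex set that is expensive to inspect. The important point is that the deletions can wear out only a few of them.

**Lemma 2.** Fix $\eta\in(0,1)$, $\xi\in(0,\eta/128]$ and $\beta>0$, and let $N^\beta\le D\le N$. Let $A\subseteq V$ be a fixed set whose membership test costs at most $\tau$, where $\tau\geq N$. There is a *supplier* that answers each request in one of two ways:

- it returns a piece in $G[A]$ of size at least $\eta N/96$ and accuracy $\xi$, whose row oracle costs $\tilde O(\tau D^2)$;
- it gives up permanently, in which case $\mathrm{mm}(G[A])<\eta N$.

Suppose that each request after the first is made only when the previous piece has loss at least $\xi N$. Then there are $\tilde O(D)$ requests, and they take total time $\tilde O(\tau N/D+\tau D^3)$. These guarantees hold with high probability.

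**Proof.** *State of the supplier.* We keep an explicit list of subsets of $V$, initially empty. Each edge $uv$ of $G$ has weight
$$w(uv)=\min\{1/D,\ 2^j/N\},$$
where $j$ is the number of listed sets containing both $u$ and $v$. An edge of weight $1/D$ is *saturated*. Let $|w|$ be the current weight of $G[A]$. For every $u\in V$, whether or not it lies in $A$, put
$$\deg(u)=\sum_{v\in A,\ uv\in G}w(uv).$$
We maintain the invariant $\deg(u)\le3$. Initially $\deg(u)\le1$.

At the start, and after each change of the list, we sample a set $P\subseteq V$ by including each vertex independently with probability $\pi=C\log N/D$. We compute $P\cap A$, and use the estimate
$$\widehat{\deg}(u)=\pi^{-1}\sum_{v\in P\cap A,\ uv\in G}w(uv).$$
Its summands are independent and at most $1/(C\log N)$, and its mean is $\deg(u)\le3$. For a large constant $C$, the Chernoff bound makes it accurate within $\xi$, for all $u$ and for all present and future values of $G$.

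Call $u\in A$ *crowded* if it has more than $24D/\eta$ saturated edges in $G$, counting those that leave $A$. By the invariant, each of the $2N$ vertices has at most $3D$ saturated edges into $A$. So at most $\eta N/4$ vertices are crowded.

Let $F$ consist of the saturated edges between uncrowded vertices of $A$. Its degrees are $O(D)$. To produce the adjacency list of $u$ in $F$, test whether $u\in A$ and scan its row. If $u$ lies in $A$ and is uncrowded, do the same for its $O(D)$ saturated neighbours. This costs $\tilde O(\tau D)$.

*Answering a request.* We repeat the following steps.

1. Estimate $|w|$ within $\eta N/64$, by evaluating $\mathbf 1_A\cdot\widehat{\deg}$ at $O(\log N)$ random vertices of $V_1$. If the estimate is at least $3\eta N/64$, return $w/3$ restricted to $G[A]$.
2. Apply Proposition 1 to $F$ with $\rho=\eta/16$, and estimate $|M|$ within $\eta N/64$ by sampling. If the estimate is at least $3\eta N/64$, return $M$.
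3. Append $U=\{u\in V:\widehat{\deg}(u)\le1\}$ to the list. If the list now has more than $4\eta^{-1}\log_2N$ sets, give up. Otherwise draw a new sample $P$.

Step 3 changes weights only at vertices of $U$. These have degree at most $3/2$, and their degree at most doubles. So the invariant holds.

A returned object is therefore a fractional matching of size at least $\eta N/96$. In step 1, the row oracle at $u\in A$ lists the edges from $u$ to $P\cap A$, with weights $w/(3\pi)$. At $u\notin A$ it lists nothing. In step 2, it lists the edge of $M$ at $u$. Both oracles use the graph and the supplier's state as they were at creation, and both cost $\tilde O(\tau D^2)$.

*Giving up is justified.* Suppose that $G[A]$ has a matching $M^*$ of size at least $\eta N$ when the supplier gives up. Its edges were present at every execution of step 3. At each such execution:

- $|w|<\eta N/16$. Vertices outside $U$ have degree above $1/2$, so $|A\setminus U|\le4|w|<\eta N/4$.
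- At most $\eta N/4$ vertices are crowded.
- $|M|<\eta N/16$, so $\mathrm{mm}(F)<\eta N/4$.

Hence at least $\eta N/4$ edges of $M^*$ lie outside $F$ and have both ends uncrowded and in $U$. These edges are unsaturated, and their counter $j$ increases. This can happen to one edge at most $\log_2N$ times. Since $|M^*|\le N$, step 3 was executed at most $4\eta^{-1}\log_2N$ times, a contradiction.

*Cost.* Initially $|w|\le N$, and each execution of step 3 adds less than $N$ to it. So deletions remove total weight $O(N\log N)$ from $G[A]$. Every returned piece satisfies $x\le Dw$, so a loss of $\xi N$ removes weight at least $\xi N/D$. There are thus $O(D\log N)$ requests.

Steps 1 and 2 are executed $\tilde O(D)$ times, at cost $\tilde O(\tau D^2)$ each. Step 3 and the sampling are executed $O(\log N)$ times, at cost $\tilde O((\tau+N)N/D)$ each. $\Box$

### 3.2 From pieces to an almost perfect matching

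We now stack pieces, placing each one where the load is low, so that the total load becomes nearly uniform.

**Proof of Theorem 1.** Put
$$T=\lceil25/\zeta^2\rceil+3,\quad\eta=\frac1{9T^2},\quad h=\frac{96T}{\eta},\quad\xi=\frac1{7h},\quad\beta=4^{-h-1},\quad D_i=N^{\beta4^{i-1}}.$$
We keep a stack of pieces $x_1,\dots,x_r$ of accuracy $\xi$. We shall see that $r\le h$. Let $L(u)$ be the load of $x_1+\dots+x_r$ at $u$, with deleted edges included. Its mean on either side of the graph is $\bar L=\sum_i|x_i|/N$.

The row oracles give a fixed function $\hat L$ with $|\hat L-L|\le h\xi<1/2$. Put $\lambda=\lceil\hat L+1/2\rceil$. By estimating the mean of $\hat L$ within $1/2$, adding $1$ and rounding up, we also obtain an integer $z$. These satisfy
$$L\le\lambda\le L+2,\qquad\bar L\le z\le\bar L+3.\tag{3}$$

When a piece is created, we call its row oracle at $O(\log N)$ random vertices of $V_1$ and watch all the listed edges. This maintains an estimate of its loss. The error is at most $3\xi N$ at all times: $2\xi N$ from the row oracle and $\xi N$ from sampling. The piece is *worn* once the estimate reaches $4\xi N$. A worn piece thus has loss at least $\xi N$, and any other piece has loss at most $7\xi N$.

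> **Algorithm $\mathcal M$: monitoring a perfect matching**
>
> **Method:** Start with the empty stack.
>
> 1. Compute $z$. If $z\ge T$, go to step 3. Otherwise put $q=2z+4$ and *open level $r+1$*: for each $a=0,\dots,q$, create a supplier with parameter $D_{r+1}$ for the set
> $$A_a=\{u\in V_1:\lambda(u)\le a\}\cup\{v\in V_2:\lambda(v)\le q-a\}.$$
> 2. Ask the suppliers of level $r+1$ that have not given up, in turn, until one returns a piece. Push it and go to step 1. If all give up, raise the alarm.
> 3. Wait until some piece is worn, and let $x_i$ be the lowest worn piece. Pop $x_i,\dots,x_r$, discard the suppliers of the levels above $i$, and go to step 2.

The sets of level $i$ depend only on $q$ and on $x_1,\dots,x_{i-1}$, so they are fixed for the lifetime of their suppliers. A supplier is asked again only when its previous piece is worn. Lemma 2 therefore applies. A piece is pushed only when $\bar L<T$, and each piece contributes at least $\eta/96$ to $\bar L$. Hence $r\le h$.

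*An alarm is justified.* Suppose that $G$ has a perfect matching during step 2. By (3), the mean of $\lambda(u)+\lambda(v)$ over its edges is at most $2\bar L+4\le q$. These sums are nonnegative integers, so by Markov's inequality at least $N/(q+1)$ of them are at most $q$. Each corresponding edge lies in some $G[A_a]$. Since $q+1\le3T$, some $G[A_a]$ has a matching of size at least $N/(q+1)^2\ge\eta N$. This matching was also present at all earlier times, so the supplier of $A_a$ has not given up.

*Waiting is justified.* Let
$$\Phi=\sum_{u\in V}(L(u)-\bar L)^2=\sum_{u\in V}L(u)^2-2N\bar L^2.$$
Consider pushing a piece $x$ with loads $\ell\le1$. Each of its edges $uv$ has $L(u)+L(v)\le q\le2\bar L+10$. So $\sum_uL(u)^2$ grows by
$$2\sum_u\ell(u)L(u)+\sum_u\ell(u)^2\le2|x|(2\bar L+10)+2|x|.$$
Meanwhile $2N\bar L^2$ grows by at least $4|x|\bar L$. Thus $\Phi$ grows by at most $22|x|$, and induction along the stack gives $\Phi\le22N\bar L$. By the Cauchy–Schwarz inequality,
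$$\sum_u\max(0,L(u)-\bar L)=\tfrac12\sum_u|L(u)-\bar L|\le\tfrac12\sqrt{2N\Phi}\le N\sqrt{11\bar L}.$$

While the algorithm waits, $\bar L\ge T-3\ge25/\zeta^2$, and the total loss is at most $7h\xi N=N$. Start from $\sum_ix_i$, remove the deleted edges, and lower weights at overloaded vertices until every load is at most $\bar L$. Dividing by $\bar L$ gives a fractional matching of the current graph of size at least
$$N\Bigl(1-1/\bar L-\sqrt{11/\bar L}\Bigr)\ge(1-\zeta)N.$$
Since $G$ is bipartite, it has an integral matching at least as large.

*Running time.* Put $\Pi_i=\prod_{j<i}D_j$, so that $\Pi_i^3=D_i/N^\beta$. A membership test at level $i$ calls one row oracle of each lower level. By induction we may take its cost to be $\tau_i=\tilde O(N\Pi_i^2)$.

Level $i$ is opened only when a piece of level $i-1$ is pushed, except for level $1$, which is opened once. So level $i$ is opened $\tilde O(\Pi_i)$ times. Setting the watches of a piece and computing the next $z$ take $O(\log N)$ row-oracle calls, which fits within the bound of Lemma 2. The total cost of level $i$ is therefore
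$$\tilde O\bigl(\Pi_i\cdot N\Pi_i^2\,(N/D_i+D_i^3)\bigr)=\tilde O(N^{2-\beta}+ND_i^4).$$
As $D_i^4\le N^{1/4}$, the whole algorithm takes time $O(N^{2-\beta/2})$. If some estimate fails and this budget is exceeded, we simply raise the alarm. Take $\gamma=\beta/2$. Since $h=O(\zeta^{-6})$, the theorem follows. $\Box$

## 4 Computing the Pseudo-Metric

### 4.1 Computation up to a fixed error

**Theorem 2.** For every fixed $\delta\in(0,1)$ there is a $\gamma>0$, with $\log(1/\gamma)=O(\delta^{-6})$, for which the following holds. On every finite PA, a randomised algorithm computes all values of $d$ within $\delta$, with probability at least $1-1/m$, in time
$$O\Bigl(\Bigl(n^2+\sum_{\text{checks}}\min(|\mu|,|\nu|)^{2-\gamma}\Bigr)\log m\Bigr)=O\bigl((n^2+Kk^{2-\gamma})\log m\bigr).$$
In particular, the time is $O(n^{4-\gamma}|Act|\,l^2\log m)$.

**Proof.** We build an $(\epsilon,\delta)$-monitor for a check $(\mu,\nu)$. Let $\kappa=\min(|\mu|,|\nu|)$ and $p=\lceil200\kappa/\delta^2\rceil$. Draw $p$ left tokens independently from $\mu$, and $p$ right tokens from $\nu$. The missing mass of a sub-distribution produces blank tokens. Join a left and a right token when they carry states related by $R$.

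Let $\hat\mu,\hat\nu$ be the empirical sub-distributions. By integrality of flows, the maximum matching between tokens has size $p\cdot\mathrm{flow}_R(\hat\mu,\hat\nu)$.

Fix a decreasing sequence of relations. Let $R^+$ be the last with deficiency at most $\epsilon$, and $R^-$ the first with deficiency above $\epsilon+\delta$. Correctness means that the alarm has not been raised at $R^+$ and has been raised at $R^-$. If either relation does not exist, its condition is void.

By (1), or by its mirror image if $|\nu|<|\mu|$, each of the two flows is a minimum of at most $2^\kappa$ sums of two probabilities. The same formula holds for the empirical flows. By Hoeffding's inequality, all these probabilities are estimated within $\delta/8$, except with probability at most $8\cdot2^\kappa e^{-p\delta^2/32}<1/10$. In that case
$$|\mathrm{flow}_R(\hat\mu,\hat\nu)-\mathrm{flow}_R(\mu,\nu)|\le\delta/4\qquad\text{for }R\in\{R^+,R^-\}.\tag{4}$$

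Put $\theta=\lceil p(\mu(S)-\epsilon-\delta/4)\rceil$. If $\theta\le0$, the deficiency never exceeds $\epsilon+\delta$, and the monitor does nothing. Otherwise add $p-\theta$ extra vertices to each side, permanently adjacent to all tokens of the other side. Apply Theorem 1 to this graph, with $N=2p-\theta$ and $\zeta=\delta/4$. Testing or watching an edge between tokens amounts to testing or watching a pair of states.

At $R^+$, inequality (4) gives a matching of $\theta$ token pairs. The extra vertices complete it to a perfect matching, so there is no alarm.

Suppose that there is still no alarm at $R^-$. Then the tokens have a matching of size at least
$$(1-\zeta)N-2(p-\theta)=\theta-\zeta N\ge p\,(\mu(S)-\epsilon-3\delta/4).$$
By (4), $\mathrm{def}_{R^-}(\mu,\nu)\le\epsilon+\delta$, a contradiction.

This monitor has error at most $1/5$ and takes time $O(\kappa^{2-\gamma})$. Run $O(\log m)$ independent copies, and raise the alarm when a majority have done so. The result is correct whenever a majority of the copies are, so its error can be made smaller than any fixed inverse power of $m$. Since $K\le m^2$, Lemma 1 and (2) finish the proof. $\Box$

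### 4.2 Automata with many transitions

The next two algorithms use the following result. It is the zero-cost case of [7, Theorem 1.6], together with the static algorithm of the same paper.

**Proposition 2 (van den Brand et al. [7]).** Consider a network with initially $e$ arcs and integer capacities polynomially bounded in $e$. A deterministic algorithm reports after each arc deletion whether a flow of a prescribed integer value still exists, in total time $e^{1+o(1)}$. A single maximum flow, and hence a minimum cut, can also be computed within this time.

When necessary, we pad a network with useless arcs so that the condition on capacities holds.

**Theorem 3.** For $1/n\le\delta<1$, all values of $d$ can be computed within $\delta$ by an algorithm that is always correct and, with probability at least $1-1/m$, takes time
$$O\bigl(\delta^{-3}(n^{3.24}K^{0.38}+n^{1.73}K)\log m\bigr).$$
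The second term dominates when $K\ge n^{2.44}$.

**Proof.** We obtain error $2\delta$, and running the same construction with $\delta/2$ gives the statement. By Remark 1, we may round the probabilities down to multiples of $1/\lceil n/\delta\rceil$, at a cost of $\delta$. By (2), it remains to build correct $(\epsilon,\delta)$-monitors.

*The monitor.* It keeps a set $F\subseteq S\times S$, initially empty, and works in stages. A stage draws a fresh set $P\subseteq S\times S$, including each pair independently with probability $p=n^{-0.278}$. It watches $H=R\cap(P\cup F)$ and applies Proposition 2 until $\mathrm{def}_H(\mu,\nu)>\epsilon+\delta$.

At that moment, a minimum cut gives a set $E$ with $\mu(E)-\nu(H(E))>\epsilon+\delta$. The monitor lists all pairs of $R$ in the rectangle $E\times(S\setminus H(E))$, adds them to $F$, and ends the stage. It raises the alarm at the end of stage $\lceil1/\delta\rceil$.

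*Correctness.* While the monitor waits, $\mathrm{def}_R\le\mathrm{def}_H\le\epsilon+\delta$. Suppose that $\mathrm{def}_R\le\epsilon$ at the alarm, and take a maximum flow for this $R$. For each of the rectangles, the flow sends at least $\mu(E)-\epsilon$ out of $E$, and at most $\nu(H(E))$ into $H(E)$. So it sends more than $\delta$ through the rectangle. A surviving pair lies in at most one rectangle, since it belongs to $H$ from the moment it is listed. The flow thus exceeds $1$, which is impossible.

*The rectangles are sparse.* As in Lemma 1, the relations seen during a stage belong to the run in which that stage never ends. That run does not depend on $P$. There are $4^n$ rectangles and at most $n^2+1$ relations, and $P$ misses a given set of $b$ pairs with probability at most $e^{-pb}$. So, with high probability, every listed rectangle contains at most $b=O(n^{1.278}\log m)$ pairs of $R$. With high probability we also have $|P|=O(n^{1.722}\log m)$ in every stage. Apart from the listing, a stage then costs $O(\delta^{-1}n^{1.73}\log m)$.

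*Listing in batches.* Take $z\le n$ rectangles $E_i\times Y_i$, and split $S$ into blocks of size at most $z$. For each pair of blocks, multiply the corresponding submatrix of $R$ by the $z$ indicator vectors of the $Y_i$, restricted to the column block. This tells us, for every state, block and $i$, whether the state has a neighbour in that block of $Y_i$. For the states of $E_i$, scan the blocks where it does. The matrix multiplication exponent is below $2.372$ [1], so the cost is $O(n^2z^{0.372}+z^2b)$.

A batch of $B$ rectangles is treated in groups of size $z=\min(B,\lceil n^{0.443}\rceil)$. It costs
$$O(n^2B^{0.38}+Bn^{1.73}\log m).$$
In each round of $\mathcal E$ we run the monitors side by side, and serve all pending listings together. This needs at most $\lceil1/\delta\rceil$ batches per round. There are thus $O(n^2/\delta)$ batches, containing $O(K/\delta)$ rectangles in all. By Hölder's inequality, $\sum B^{0.38}=O(n^{1.24}K^{0.38}/\delta)$. Adding the cost of the stages and summing over the $O(1/\delta)$ values of $\epsilon$ gives the bound. $\Box$

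### 4.3 Exact computation

For high accuracy we cannot try all thresholds. Instead we perform a binary search for all items at once, so that each check is monitored at only $O(\log m)$ thresholds.

**Theorem 4.** Fix $c,\alpha>0$. On every finite PA, all values of $d$ can be computed within $m^{-c}$ in deterministic time
$$O((n^2+W)m^\alpha)=O(m^{2+\alpha}).$$
If the probabilities of each transition have a common denominator at most $m^c$, they can be computed exactly within the same bound.

**Proof.** Round the probabilities down to multiples of $1/Q$, where $Q=\lceil3km^{4c}\rceil$. The *rank* of an item of the rounded PA is the least integer $j\in[0,Q)$ such that the item lies in $Z_{j/Q}$, or $Q$ if there is none. All deficiencies are multiples of $1/Q$, so the distance of a pair is its rank divided by $Q$.

We compute the ranks in $O(\log Q)$ phases. At the start of a phase, $\{0,\dots,Q\}$ is partitioned into intervals, and each item is labelled with the interval containing its rank. Only intervals that label some item are stored.

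Consider an interval $[a,b]$ with $a<b$, and let $j=\lfloor(a+b)/2\rfloor$. Let $X$ be its items and $B$ the items of lower intervals. Then
$$B\subseteq Z_{j/Q}\subseteq B\cup X.$$
Start from $B\cup X$, and repeatedly delete an item of $X$ that violates Definition 2 at threshold $j/Q$. No item of $Z_{j/Q}$ is ever deleted. Consequently the items of $B$ always satisfy their conditions. The final set is therefore $(j/Q)$-closed, and equals $Z_{j/Q}$. We give the surviving items of $X$ the interval $[a,j]$, and the others $[j+1,b]$.

The set $B$ is never listed, since membership can be read from the labels. Each item of $X$ reads once the items on which its condition depends, and watches those in $X$. Each check of $X$ follows its network with all capacities multiplied by $Q$. There are two cases.

- If $|\mu||\nu|\ge m^{\alpha/4}$, then $Q$ is polynomial in $|\mu||\nu|$. Proposition 2 gives total time $(|\mu||\nu|)^{1+o(1)}$.
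- Otherwise we rerun a cubic-time flow algorithm after each deletion. The total time is $O((|\mu||\nu|)^4)=O(|\mu||\nu|m^{3\alpha/4})$.

Every item belongs to one interval, so a phase costs $O((n^2+W)m^{3\alpha/4})$. This proves the time bound.

By Remark 1, the error is at most $m^{-4c}/3$. Under the assumption on denominators, every deficiency of the original PA has denominator at most $m^{2c}$, and so does every distance. Distinct fractions of this kind differ by at least $m^{-4c}$. Continued fractions then recover each exact value in $O(\log m)$ operations. $\Box$

**Remark 2.** For arbitrary real probabilities, a simpler sweep computes $d$ exactly in the weaker bound $O((n^2+Wk^3)\log m)=O(n^7|Act|\,l^2\log m)$. Delete the incompatible pairs, which have distance $1$, and set $\epsilon=1$. Repeatedly take a surviving check of largest deficiency $e$, replace $\epsilon$ by $\min(\epsilon,e)$, delete the check, and propagate as in $\mathcal E$. Deleted pairs receive the current value of $\epsilon$, and pairs that are never deleted receive $0$.

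Before each deletion the current set is $e$-closed. By induction it lies in $Z_\epsilon$, and it still contains every $Z_{\epsilon'}$ with $\epsilon'<\epsilon$ after the deletion. So the assigned values are correct. The deficiencies are kept in a heap, and each is computed at most $|\mu||\nu|+1$ times, at cost $O(k^3)$.

### 4.4 Comparison to other algorithms

Zhang, Hermanns, Eisenbrand and Jansen [17] proposed to keep flow information from one refinement step to the next. On this basis, [16] states the bound $O(nm^2)$ for one threshold, in addition to the two bounds recalled in the introduction. More recently, Desharnais and Sokolova [11] described $d$, for deterministic processes, as a fixed point of the Lévy–Prokhorov lifting. Forster et al. [12] compute distinguishing formulae for such distances in polynomial time. We know of no earlier algorithm that approximates $d$ to every fixed accuracy in time polynomially below the total size of the networks.

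The closest work to Theorem 1 is that of Bhattacharya, Kiss and Saranurak [6], who estimate the matching size of one graph within $\zeta N$ in truly subquadratic time. Beretta and Rubinstein [4] obtain the analogous result for the earth mover's distance. Rerunning such an estimator after every $\zeta N$ deletions costs nearly $N^3$ in total on a dense graph. Decremental matching algorithms, such as those of [5, 8], avoid these repeated computations but read every edge. Theorem 1 handles an entire deletion sequence, fixed in advance, in truly subquadratic time. Lemma 1 shows that this restriction on the sequence is harmless for bisimulation.

Several ingredients are borrowed.

- Nested oracles with increasing parameters come from [6]. So does the filtering of vertices by their degree into a sample, which builds on [3].
- The doubling of weights is a form of the congestion balancing of [5].
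- Boosting from matchings in induced subgraphs goes back to McGregor [15]. Liu [14] groups vertices by load for this purpose, and also locates edges by matrix multiplication.
- The stages of Theorem 3 follow Clarkson's sampling method [9].
- Theorem 4 combines the flow algorithm of [7] with the simultaneous bisection familiar from parametric cut problems [13].

## 5 An Example

The following family of Markov chains shows what an exact version of Theorem 2 would entail.

**Proposition 3.** Let $0<\gamma\le2$. If $d$ can be computed exactly in time $O(n^{4-\gamma})$ on Markov chains whose transitions have common denominators $O(n^2)$, then 4-cliques in graphs with $t$ vertices can be detected in time $O(t^{4-\gamma})$.

**Proof.** Write $a\smile x$ for adjacency in the given graph. We first build a bipartite graph $H$. The *presence* of its left nodes depends on a vertex $a$, and that of its right nodes on a vertex $b$. For each vertex $x$, create three disjoint edges:

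| Edge | Left node is present | Right node is present |
|---|---|---|
| 1 | if $a\smile x$ | if $b\not\smile x$ |
| 2 | if $a\smile x$ | if $b\smile x$ |
| 3 | if $a\not\smile x$ | always |

Call the left node of the first edge $x_L$. For each vertex $y$, create three more edges by exchanging the roles of left and right and of $a$ and $b$. Call the right node of the first of these $y_R$. Finally, join $x_L$ to $y_R$ whenever $x\smile y$.

For given $a,b$, exactly one edge of each triple has both ends present. These edges form a matching of size $2t$. If $a$ and $b$ have adjacent common neighbours $x,y$, the edge $x_Ly_R$ enlarges it. Otherwise we obtain a vertex cover of size $2t$ by choosing one end of each matched edge, preferring the named nodes. So the present nodes have a matching of size $2t+1$ exactly when such $x,y$ exist.

Now number the left nodes $1,\dots,6t$, and put $\epsilon=1-1/(6t)$. Create a state $w_0$ with no transition, and states $w_1,\dots,w_{6t}$, where $w_i$ moves to $w_{i-1}$ with probability $1$. By induction, distinct states $w_i$ are not $\epsilon$-bisimilar. For each right node $j$, create a state $v_j$ that moves to $w_{i-1}$ with probability $1/(6t)$ for every neighbour $i$ of $j$. Then $w_i\sim_\epsilon v_j$ exactly when $ij$ is an edge of $H$.

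Let $\rho=1/(6t(2t+1))$. For each vertex $a$, a state $s_a$ gives probability $\rho$ to $w_i$ for every present left node $i$, and its remaining mass to $w_0$. For each vertex $b$, a state $r_b$ gives probability $\rho$ to $v_j$ for every present right node $j$, and nothing to other states.

With respect to $\sim_\epsilon$, the deficiency from $r_b$ to $s_a$ is at most $6t\rho\le\epsilon$. The deficiency from $s_a$ to $r_b$ is $1-\rho g$, where $g$ is the maximum matching size of the present nodes. Hence $d(s_a,r_b)\le\epsilon$ exactly when $g\ge2t+1$. Reading these distances for all edges $ab$ decides whether there is a 4-clique. The chain has $O(t)$ states and is built in time $O(t^2)$. $\Box$

This is a reduction, not an unconditional lower bound. Truly subquartic algorithms for 4-cliques do exist, but those known to us are algebraic, unlike the algorithm of Theorem 2.

## 6 Conclusion

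We showed that the non-discounted distance $d$ can be approximated to any fixed accuracy, by a randomised algorithm, in time $O(k^{2-\gamma}\log m)$ per pair of transitions, apart from the table of state pairs. We obtained an explicit exponent for automata with many transitions, and an almost quadratic exact algorithm for polynomially bounded denominators. We leave open whether $\gamma$ can be made independent of the accuracy on all automata, and whether the exact bound holds without the restriction on denominators.
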